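\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pre}{\mathrm{Pre}^{*}_{\cG}}
\newcommand{\rew}{\mathrm{rew}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\collapse}{\mathrm{collapse}}
\newcommand{\eps}{\varepsilon}
\newcommand{\node}[1]{\langle #1\rangle}

\title{Annotated Stack Trees with One Saturation Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ground annotated stack tree rewrite systems model higher-order programs whose
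threads fork and join. Hague and Penelle showed that, for each fixed order $n$,
the trees from which a regular set is reachable form a regular set, that an
automaton for it can be built in $n$-EXPTIME, and that this bound is optimal.

We give a short proof of their theorem. Cutting a run at its first rewrite of
the root turns the problem into polynomially many inclusions between sets of
stacks. These are solved by a single saturation rule, which treats all stack
operations alike. The upper bound is proved from the definitions and needs no
normal form for the system or the target automaton. The lower bound, as in the
original, is a reduction from higher-order pushdown games.
\end{abstract}

\section{Introduction}

Programs often hand closures to concurrent tasks and then wait for the results.
In JavaScript, for instance, the line
\begin{verbatim}
    const [x, y] = await Promise.all([f(k), g(k)]);
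\end{verbatim}
starts two tasks that both have access to the closure \verb|k|. The caller is
suspended until both finish, and either task may start further tasks.

Hague and Penelle~\cite{HP15} model this behaviour by \emph{ground annotated
stack tree rewrite systems} (GASTRS). A configuration is a tree with an
order-$n$ annotated stack at each node, and the leaves are the running threads.
A leaf may change its stack or fork into children that inherit it. Children may
join and so wake their parent. The main theorem of~\cite{HP15} says that
backwards reachability preserves regularity, with an optimal $n$-EXPTIME
construction.

Its proof saturates a tree automaton and a stack automaton together. There are
seven saturation rules, each with its own completeness and soundness argument.
Soundness is the hard part, because a transition reads one child while a join
concerns all the siblings. It takes six lemmas, a semantics for partial trees
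with side conditions on their nodes, and a non-redundancy invariant. Both the
target automaton and the join rules must first be normalised.

\paragraph{Contributions}
We prove the same theorem, for the same systems and automata, without saturating
a tree automaton. Our proof of the upper bound has two independent halves, of
two lemmas each.
\begin{itemize}
\item An internal node either stays internal throughout a run or is first
exposed by some join. Once we know which join, or which state the node has at
the end, its children have independent tasks. This lets us write down the tree
transitions of the answer directly. The sets of stacks they test are the least
solution of a system of inclusions of polynomial size
(Section~\ref{sec:reach}).
\item Every such system is solved by one saturation rule
(Section~\ref{sec:sat}). Its correctness rests on the fact that a stack
operation only rearranges at most $n+1$ substacks, without looking inside them.
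\end{itemize}
Partial trees, non-redundancy and normal forms are not needed, and empty stacks
are covered directly. For optimality we include, in Appendix~\ref{sec:lower},
essentially the reduction of~\cite{HP15}. It relies on the known hardness of
higher-order pushdown games~\cite{CW07,E91}. We do not revisit the
context-bounded extension given in~\cite{HP15}.

\paragraph{Related Work}
Stack trees without annotations are due to Penelle~\cite{P15}. Cutting runs at
rewrites of the root is a standard device for ground tree
rewriting~\cite{B69,DT90}. Summarising a child by the state in which it
terminates is familiar from split-join systems~\cite{KW11}.

Alternation has been used before to handle branching computations. Hague,
Kochems and Ong~\cite{HKO16} use it for branching higher-order pushdown
automata. Closest in outline to our proof is the later work of Hague and Penelle
on constrained dynamic tree networks~\cite{HP18}, in which processes monitor
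their children. It obtains regular backwards reachability sets from the
assumption that alternating reachability can be solved for the individual
processes. We divide the work in the same way and prove both parts.

Our inclusions are essentially alternating annotated pushdown systems, so their
solvability (Proposition~\ref{prop:solve}) is not new in substance. It is due to
Broadbent, Carayol, Hague and Serre~\cite{BCHS12}, who extended pushdown
saturation~\cite{BEM97}. From them we take the stack automata and the method of
proving soundness by giving each state a meaning. Clemente~\cite{C14} and
Clemente, Parys, Salvati and Walukiewicz~\cite{CPSW15} simplified and
generalised that construction by encoding stacks as ranked trees.
From~\cite{CPSW15} we take the use of tuples of sets as states, and the idea of
finding new transitions by running the automaton on the right-hand side of a
rule. We apply these ideas to stack automata directly. This avoids translating
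automata to and from an encoding, and avoids their distinction between shallow
and deep rules.

Writing a stack as an applicative term comes from the translation of collapsible
pushdown automata into recursion schemes~\cite{HMOS08,CS12}. Read in this way,
our new states are intersection types, and our rule is a close relative of
Broadbent and Kobayashi's saturation for schemes~\cite{BK13}.

\section{Preliminaries}

The order $n\ge1$ is fixed throughout. Let $\exp_0(x)=x$ and
$\exp_{k+1}(x)=2^{\exp_k(x)}$. By $n$-EXPTIME we mean time
$\exp_n(\mathrm{poly}(N))$ on inputs of size $N$.

\subsubsection*{Annotated Stacks}

\begin{definition}[Annotated Stacks]
For a finite alphabet $\Sigma$, let $\cS_0,\dots,\cS_n$ be the least sets of
terms such that
\begin{itemize}
\item $a^u\in\cS_0$ for $a\in\Sigma$ and $u\in\cS_1\cup\dots\cup\cS_n$;
\item for $1\le k\le n$, we have $\eps_k\in\cS_k$, and $xy\in\cS_k$ whenever
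$x\in\cS_{k-1}$ and $y\in\cS_k$.
\end{itemize}
For $k\ge1$, the members of $\cS_k$ are the \emph{stacks of order $k$}.
\end{definition}

Here $a^u$ is the letter $a$ annotated by $u$, and $\eps_k$ is the empty stack.
The stack $xy$, written $x:_k y$ in~\cite{HP15}, is $y$ with $x$ placed on top.
Juxtaposition associates to the left. By descending through top elements until
we find a letter or an empty stack, we write each $s\in\cS_n$ uniquely as
\begin{equation}\label{eq:form}
 a^u s_1\cdots s_n \qquad\text{or}\qquad \eps_k\,s_{k+1}\cdots s_n,
 \qquad\text{where } s_i\in\cS_i .
\end{equation}
We call $a$ or $\eps_k$ the \emph{head} of $s$, and $u$ and the $s_i$ its
\emph{components}.

\subsubsection*{Operations on Annotated Stacks}

The operations are the following partial functions on $\cS_n$, where $y$ ranges
over $\cS_{k-1}$.
\begin{equation}\label{eq:ops}
\begin{aligned}
 \rew_{a\to b}(a^u s_1\cdots s_n) &= b^u s_1\cdots s_n \\
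 \push_1^k(a^u s_1\cdots s_n) &= a^{s_k}(a^u s_1)\,s_2\cdots s_n
     && (1\le k\le n)\\
 \push_k(y\,s_k\cdots s_n) &= y\,(y\,s_k)\,s_{k+1}\cdots s_n
     && (2\le k\le n)\\
 \pop_k(y\,s_k\cdots s_n) &= s_k\cdots s_n
     && (1\le k\le n)\\
 \collapse_k(a^u s_1\cdots s_n) &= u\,s_{k+1}\cdots s_n
     && (2\le k\le n,\ u\in\cS_k)
\end{aligned}
\end{equation}
Components are copied, moved or discarded whole. Whether an operation is defined
depends only on the head and, for a collapse, on the order of $u$.

\section{Annotated Stack Trees}

We recall the definitions of~\cite{HP15}, in inductive form.

\subsection{Ground Annotated Stack Tree Rewrite Systems}

Let $P$ be a finite set of control states. An \emph{annotated stack tree} is
either a leaf $\node{p,s}$ or a tree $\node{s;t_1,\dots,t_m}$ with $m\ge1$
annotated stack trees $t_i$ as children. Here $p\in P$, and $s\in\cS_n$ is the
\emph{root stack}.

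\begin{definition}[GASTRS]
An order-$n$ GASTRS $\cG$ consists of $\Sigma$, $P$ and finitely many rules of
three kinds, where $\sigma$ is an operation from~\eqref{eq:ops}.
\begin{itemize}
\item A \emph{stack rule} $p\xrightarrow{\sigma}p'$ rewrites $\node{p,s}$ to
$\node{p',\sigma(s)}$, provided $\sigma(s)$ is defined.
\item A \emph{fork} $p\xrightarrow{+}(p_1,\dots,p_m)$ rewrites $\node{p,s}$ to
$\node{s;\node{p_1,s},\dots,\node{p_m,s}}$.
\item A \emph{join} $(p_1,\dots,p_m)\xrightarrow{-}p$ rewrites
$\node{s;\node{p_1,s_1},\dots,\node{p_m,s_m}}$ to $\node{p,s}$, for any
$s_1,\dots,s_m\in\cS_n$.
\end{itemize}
A step $t\to t'$ rewrites one subtree of $t$. A \emph{run} is a finite sequence
of steps, written $t\to^*t'$.
\end{definition}

\subsection{Regular Sets of Annotated Stack Trees}

\begin{definition}[Stack Automata]
A \emph{stack automaton} has disjoint finite sets of states $R_1,\dots,R_n$, and
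some of its states are final. States in $R_k$ have \emph{order} $k$. A
\emph{guard} is a set of states that is empty or contained in some $R_j$ with
$j\ge2$. Transitions have the forms
\[
 r\xrightarrow{r'}B\quad(k\ge2,\ r\in R_k,\ r'\in R_{k-1},\ B\subseteq R_k),
 \qquad
 r\xrightarrow{a,\,C}B\quad(r\in R_1,\ B\subseteq R_1),
\]
where $a\in\Sigma$ and $C$ is a guard. Acceptance $x\vdash r$ of an order-$k$
stack from an order-$k$ state is the least relation closed under the following
clauses, in which $y\vdash B$ means $y\vdash r$ for all $r\in B$.
\begin{enumerate}
\item[(A1)] $\eps_k\vdash r$ if $r\in R_k$ is final.
\item[(A2)] $xy\vdash r$ if $r\xrightarrow{r'}B$, $x\vdash r'$ and $y\vdash B$.
\item[(A3)] $a^uy\vdash r$ if $r\xrightarrow{a,\,C}B$, $u\vdash C$ and
$y\vdash B$.
\end{enumerate}
We put $\cL(r)=\{x\mid x\vdash r\}$.
\end{definition}

\begin{definition}[Stack Tree Automata]
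A \emph{stack tree automaton} $\cT$ consists of a stack automaton, a finite set
of states $Q\supseteq P$, final states $F\subseteq Q$, and finitely many
transitions $q\leftarrow_{i/m}(q',r)$ with $q\in Q$, $1\le i\le m$,
$q'\in Q\setminus F$ and $r\in R_n$.

A tree \emph{meets} $(q,r)$ if it has state $q$ and its root stack is in
$\cL(r)$. A leaf $\node{p,s}$ \emph{has state} $p$ and no other. A tree
$\node{s;t_1,\dots,t_m}$ has state $q$ if, for every $i$, there is a transition
$q\leftarrow_{i/m}(q',r)$ such that $t_i$ meets $(q',r)$.

The language $\cL(\cT)$ consists of the trees that meet $(q',r)$ for some
transition $q\leftarrow_{1/1}(q',r)$ with $q\in F$. Such languages are called
\emph{regular}.
\end{definition}

Membership can be decided by evaluating these definitions bottom-up, in time
polynomial in the sizes of the tree and the automaton.

\section{Backwards Reachability Analysis}\label{sec:reach}

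Let $\Pre(\cT_0)=\{t\mid t\to^*t'\text{ for some }t'\in\cL(\cT_0)\}$. We prove
the following.

\begin{theorem}[{Hague and Penelle~\cite[Theorem 4.1]{HP15}}]\label{thm:main}
Fix $n\ge1$. From an order-$n$ GASTRS $\cG$ and a stack tree automaton $\cT_0$,
one can compute in $n$-EXPTIME a stack tree automaton $\cT$ with
$\cL(\cT)=\Pre(\cT_0)$. This is optimal: deciding $t\in\Pre(\cT_0)$, given
$\cG$, $\cT_0$ and $t$, is $n$-EXPTIME-hard, and no algorithm computes such a
$\cT$ in $(n-1)$-EXPTIME.
\end{theorem}

In this section $Q$, $F$ and $R_n$ belong to $\cT_0$, and $\cA$ is its stack
automaton.

\subsection{Stack Constraints}

A \emph{constraint system} over $\cA$ has finitely many unknowns, which range
over subsets of $\cS_n$, and finitely many inclusions $X\supseteq e$. Here $X$
is an unknown, and $e$ is built by finite unions and intersections from
\emph{atoms} $\sigma^{-1}r$. In an atom, $\sigma$ is an operation or the
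identity, and $r$ is an unknown or a state of $R_n$, which stands for $\cL(r)$.
The atom denotes the set of $s$ such that $\sigma(s)$ is defined and lies in
$r$. We omit $\sigma^{-1}$ when $\sigma$ is the identity. The empty union is
$\emptyset$ and the empty intersection is $\cS_n$.

\begin{proposition}[Solving Constraints]\label{prop:solve}
Every constraint system over a stack automaton has a least solution. One can
compute in $n$-EXPTIME a stack automaton in which each unknown is an order-$n$
state whose language is its value in that solution.
\end{proposition}

We prove this in Section~\ref{sec:sat}. First we derive the theorem from it.

\subsection{Decomposing Runs}

A \emph{goal} is a pair in $(Q\setminus F)\times R_n$ or a control state
$p\in P$. Pairs are met as in $\cT_0$, and the goal $p$ is met exactly by the
leaves $\node{p,s}$. We write $t\Rightarrow g$ if some run leads from $t$ to a
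tree that meets $g$.

A \emph{fate} is a join rule of $\cG$ or a fresh copy $\hat q$ of a state
$q\in Q$. It records what happens to an internal node: it first becomes a leaf
by that join, or it stays internal and has state $q$ at the end. A fate $z$
offers the $i$th of $m$ children a set $G(z,i,m)$ of goals:
\[
 G(\hat q,i,m)=\{(q',r)\mid q\leftarrow_{i/m}(q',r)\text{ in }\cT_0\},
 \qquad
 G(\theta,i,m)=\{p_i\}
\]
for a join $\theta=(p_1,\dots,p_m)\xrightarrow{-}p$. If $\theta$ does not have
arity $m$, then $G(\theta,i,m)=\emptyset$.

For each control state or fate $y$ and each goal $g$ we define a set of stacks
$Y_{y,g}$. With $\theta$ a join whose right-hand side is $p$, let
\[
 Y_{p,g}=Y_{\theta,g}=\{s\mid\node{p,s}\Rightarrow g\},
 \qquad
 Y_{\hat q,g}=
 \begin{cases}
  \cL(r)&\text{if }g=(q,r),\\
  \emptyset&\text{if $g$ is not of this form.}
 \end{cases}
\]

\begin{lemma}[Decomposition]\label{lem:dec}
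Let $t=\node{s;t_1,\dots,t_m}$. Then $t\Rightarrow g$ if and only if there are a
fate $z$ and goals $h_i\in G(z,i,m)$ such that
\[
 s\in Y_{z,g}\qquad\text{and}\qquad t_i\Rightarrow h_i\ \text{ for all }i .
\]
Moreover, if $t\Rightarrow g$ in $\ell$ steps, then at most $\ell$ steps suffice
for each $t_i\Rightarrow h_i$ and, when $z$ is a join, for the run witnessing
$s\in Y_{z,g}$.
\end{lemma}

\begin{proof}
Take a run from $t$ to a tree meeting $g$. Until it rewrites the whole tree, it
leaves $s$ unchanged and interleaves runs of $t_1,\dots,t_m$.

If it never rewrites the whole tree, it ends in some
$\node{s;t_1',\dots,t_m'}$. This tree meets $g$, so $g=(q,r)$ with $s\in\cL(r)$,
and each $t_i'$ meets a goal in $G(\hat q,i,m)$. Take $z=\hat q$. Otherwise, the
first rewrite of the whole tree uses a join
$\theta=(p_1,\dots,p_m)\xrightarrow{-}p$. The earlier steps show
$t_i\Rightarrow p_i$, and the later steps show $\node{p,s}\Rightarrow g$. Take
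$z=\theta$. In both cases the runs obtained are parts of the given run.

Conversely, perform the runs $t_i\Rightarrow h_i$ one after another inside $t$.
If $z=\hat q$, the result meets $g$. If $z$ is a join, apply it and continue
with the run witnessing $s\in Y_{z,g}$.
\end{proof}

\subsection{The Constraints of a GASTRS}

Take an unknown $X_{y,g}$ for each set $Y_{y,g}$. We impose the following
inclusions, for all control states, goals and fates $z$ of the forms shown.
\begin{gather*}
 X_{p,p}\supseteq\cS_n,\qquad
 X_{p,(p,r)}\supseteq r,\qquad
 X_{\hat q,(q,r)}\supseteq r, \tag{C1}\\
 X_{p,g}\supseteq\sigma^{-1}X_{p',g}
   \qquad\text{for each rule }p\xrightarrow{\sigma}p', \tag{C2}\\
 X_{\theta,g}\supseteq X_{p,g}
   \qquad\text{for each rule }\theta=(p_1,\dots,p_m)\xrightarrow{-}p, \tag{C3}\\
 X_{p,g}\supseteq X_{z,g}\cap\bigcap_{i=1}^m\ \bigcup_{h\in G(z,i,m)}X_{p_i,h}
   \qquad\text{for each rule }p\xrightarrow{+}(p_1,\dots,p_m). \tag{C4}
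\end{gather*}
There are polynomially many goals and fates, so this system can be written down
in polynomial time.

\begin{lemma}[Least Solution]\label{lem:least}
The sets $Y_{y,g}$ are the least solution of \textup{(C1)--(C4)}.
\end{lemma}

\begin{proof}
They satisfy (C1) and (C3) by definition. For (C2), prefix a run with the stack
rule. For (C4), prefix the run given by Lemma~\ref{lem:dec} with the fork.

Let $W$ be any solution. By (C1), $Y_{\hat q,g}\subseteq W_{\hat q,g}$. In view
of (C3), it remains to show that $\node{p,s}\Rightarrow g$ implies
$s\in W_{p,g}$. We use induction on the length of the run. For the empty run use
(C1). If the run starts with a stack rule, use the induction hypothesis and
(C2). Otherwise it starts with a fork $p\xrightarrow{+}(p_1,\dots,p_m)$. Apply
Lemma~\ref{lem:dec} to the rest of the run, obtaining $z$ and $h_1,\dots,h_m$.
By induction, $s\in W_{p_i,h_i}$ for all $i$. Also $s\in W_{z,g}$: by (C1) if
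$z=\hat q$, and by induction and (C3) if $z$ is a join. Now (C4) gives
$s\in W_{p,g}$.
\end{proof}

\subsection{The Tree Automaton}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:solve} and Lemma~\ref{lem:least}, we can compute in
$n$-EXPTIME a stack automaton with $\cL(X_{y,g})=Y_{y,g}$ for all $y$ and $g$.
This is the stack automaton of $\cT$. The states of $\cT$ are the control states
and the fates, and its final states are the $\hat q$ with $q\in F$. It has the
polynomially many transitions
\[
 z\leftarrow_{i/m}(y,X_{y,h})
 \qquad\text{for each fate $z$, goal $h\in G(z,i,m)$ and non-final state $y$.}
\]
Excluding final $y$ loses nothing, since for them $Y_{y,h}=\emptyset$. We claim
that, for all trees $t$ and goals $g$,
\begin{equation}\label{eq:claim}
 t\Rightarrow g\quad\iff\quad
 t\text{ meets }(y,X_{y,g})\text{ in $\cT$ for some }y .
\end{equation}
For a leaf this is the definition of $Y_{p,g}$. Let $t=\node{s;t_1,\dots,t_m}$.
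By induction, the states of $t$ in $\cT$ are the fates $z$ such that, for every
$i$, we have $t_i\Rightarrow h$ for some $h\in G(z,i,m)$. So \eqref{eq:claim} is
exactly Lemma~\ref{lem:dec}.

Let $H=\bigcup_{q\in F}G(\hat q,1,1)$. By \eqref{eq:claim}, $\cT$ accepts $t$ if
and only if $t\Rightarrow h$ for some $h\in H$. The trees meeting a goal in $H$
are precisely those of $\cL(\cT_0)$, so $\cL(\cT)=\Pre(\cT_0)$. Optimality is
Proposition~\ref{prop:lower}.
\end{proof}

\section{Saturation}\label{sec:sat}

We now prove Proposition~\ref{prop:solve}. Fix a constraint system over a stack
automaton $\cA$ with states $R_1,\dots,R_n$. Trees play no further part.

\subsubsection*{New States}

For $k=n,\dots,1$ in turn, let $R'_k$ consist of $R_k$ and the new states
\[
 [B_{k+1},\dots,B_n;X]\qquad
 \text{for all unknowns $X$ and sets }B_i\subseteq R'_i .
\]
For $k=n$ we identify this state with $X$. The \emph{initial automaton} is $\cA$
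together with these states, none of them final, and all the transitions
\begin{equation}\label{eq:fixed}
 [B_{k+1},\dots,B_n;X]\xrightarrow{\ [B_k,B_{k+1},\dots,B_n;X]\ }B_k
 \qquad(2\le k\le n).
\end{equation}

\subsubsection*{Profiles}

An \emph{abstract stack} is built like a stack, except that a set
$B\subseteq R'_k$ may stand in place of a stack of order $k$. Acceptance extends
to abstract stacks by (A1)--(A3) and the additional clause that $B\vdash r$ if
$r\in B$. A \emph{profile} is an abstract stack of the form
\[
 a^C B_1\cdots B_n\qquad\text{or}\qquad\eps_k\,B_{k+1}\cdots B_n,
\]
where $B_i\subseteq R'_i$ and $C$ is a guard of the enlarged automaton. The
equations~\eqref{eq:ops} apply to profiles, with $C$ and the $B_i$ as
components, and yield abstract stacks. For $\collapse_k$, the condition
$u\in\cS_k$ is read as $\emptyset\ne C\subseteq R'_k$.

An atom $\sigma^{-1}r$ \emph{holds} of a profile $\pi$ if $\sigma(\pi)$ is
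defined and $\sigma(\pi)\vdash r$ in the current automaton. This extends to
expressions $e$ by reading union as ``or'' and intersection as ``and''.

\subsubsection*{The Algorithm}

To \emph{add the entry} $(\pi,X)$ to the automaton is
\begin{itemize}
\item to add the transition $[B_2,\dots,B_n;X]\xrightarrow{a,\,C}B_1$, if
$\pi=a^CB_1\cdots B_n$;
\item to make $[B_{k+1},\dots,B_n;X]$ final, if $\pi=\eps_kB_{k+1}\cdots B_n$.
\end{itemize}
Once the entry is present we have $\pi\vdash X$, by one use of (A3) or (A1)
followed by the transitions~\eqref{eq:fixed}. Starting from the initial
automaton, we apply the following rule until it adds nothing new.
\begin{quote}
\textbf{Saturation rule.} If $X\supseteq e$ is an inclusion of the system and
$e$ holds of a profile $\pi$, add the entry $(\pi,X)$.
\end{quote}
States of $\cA$ gain no outgoing transitions and are never made final, so they
keep their languages.

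\subsubsection*{Intuition of the Algorithm}

The state $[B_{k+1},\dots,B_n;X]$ should accept $x$ only if
$x\,s_{k+1}\cdots s_n$ belongs to $X$ whenever each $s_i$ has the properties
listed in $B_i$. A profile describes a stack by its head and some properties of
its components. Since operations do not look inside components, we can apply
them to this description and let the automaton evaluate the result.

\subsubsection*{Correctness}

\begin{proof}[Proof of Proposition~\ref{prop:solve}]
By Lemmas~\ref{lem:complete} and~\ref{lem:sound} below, the languages $\cL(X)$
in the saturated automaton form the least solution.

Let $N$ be the size of the input. We have $|R'_n|\le N$ and
$|R'_{k-1}|\le N+|R'_k|\,2^{|R'_k|}$, so
$|R'_k|\le\exp_{n-k}(\mathrm{poly}(N))$. A profile consists of a head and at
most $n+1$ sets of states. Hence the number of possible entries, and the size of
the automaton, are at most $\exp_n(\mathrm{poly}(N))$. Testing one inclusion on
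one profile takes time polynomial in $N$ and the size of the automaton, by
bottom-up evaluation. Each pass over all inclusions and profiles, except the
last, adds an entry. The total time is therefore $\exp_n(\mathrm{poly}(N))$.
\end{proof}

\begin{lemma}[Completeness of Saturation]\label{lem:complete}
The languages $\cL(X)$ in the saturated automaton form a solution.
\end{lemma}

\begin{proof}
Take an inclusion $X\supseteq e$ and a stack $s$ in the value of $e$ under these
languages. Write $s$ in the form~\eqref{eq:form}. Obtain a profile $\pi$ by
replacing each $s_i$ with the set of all states that accept it, and $u$ with the
set $C$ of all states of order at least $2$ that accept it.

Clauses (A2) and (A3) consult a substack only through the states that accept it,
and an annotation only through those of order at least $2$. So $s$ and $\pi$ are
accepted from the same states. The same is true of $\sigma(s)$ and $\sigma(\pi)$
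when both are defined. Moreover, if $\sigma(s)\vdash r$ then $\sigma(\pi)$ is
defined. This needs an argument only for $\collapse_k$, where
$u\,s_{k+1}\cdots s_n\vdash r$ forces some order-$k$ state to accept $u$, so
that $\emptyset\ne C\subseteq R'_k$.

Thus every atom whose value contains $s$ holds of $\pi$, and hence so does $e$.
The entry $(\pi,X)$ has therefore been added. So $\pi\vdash X$, and $s\vdash X$.
\end{proof}

\begin{lemma}[Soundness of Saturation]\label{lem:sound}
For every solution $W$ and every unknown $X$, we have $\cL(X)\subseteq W_X$ in
the saturated automaton.
\end{lemma}

\begin{proof}
We define a relation $\models$ between stacks and states of the same order $k$,
for $k=n,\dots,1$ in turn. As before, $x\models B$ means $x\models r$ for all
$r\in B$. For a state $r$ of $\cA$, let $x\models r$ mean $x\in\cL(r)$. For a
new state, let
\[
 x\models[B_{k+1},\dots,B_n;X]\quad\iff\quad
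 x\,s_{k+1}\cdots s_n\in W_X\ \text{ for all }s_i\in\cS_i
 \text{ with }s_i\models B_i .
\]
In particular, $s\models X$ means $s\in W_X$. We show that $\models$ is closed
under (A1)--(A3) at every stage of saturation. This proves the lemma, because
$\vdash$ is the least such relation.

Closure holds initially. For the transitions and final states of $\cA$ it is the
definition of $\cL(r)$, and for the transitions~\eqref{eq:fixed} it is immediate
from the display above.

Suppose that closure holds, and that $(\pi,X)$ is about to be added on account
of $X\supseteq e$. Say that a stack \emph{matches} an abstract stack $M$ if it
is obtained from $M$ by replacing each occurrence of a set $B$ with a stack
$x\models B$. (An annotation $\emptyset$ may be replaced with a stack of any
order.) By the definition of $\models$, closure under the new transition or
final state says exactly that every stack matching $\pi$ lies in $W_X$. Closure
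for the current automaton gives, by induction on the derivation of $M\vdash r$,
\begin{equation}\label{eq:match}
 \text{if $M\vdash r$ and $x$ matches $M$, then $x\models r$.}
\end{equation}

Now let $s$ match $\pi$, and let the atom $\sigma^{-1}r$ hold of $\pi$. Then
$\sigma(s)$ is defined: $s$ has the same head as $\pi$, and for $\collapse_k$
the conditions $u\models C$ and $\emptyset\ne C\subseteq R'_k$ force
$u\in\cS_k$. The same equation in~\eqref{eq:ops} gives both $\sigma(s)$ and
$\sigma(\pi)$, so the first matches the second. By~\eqref{eq:match},
$\sigma(s)\models r$. That is, $s$ lies in the value of the atom under $W$.
Since $e$ holds of $\pi$, it follows that $s$ lies in the value of $e$ under
$W$. As $W$ is a solution, $s\in W_X$.
\end{proof}

\section{Conclusions and Future Work}

Forks and joins cost only a polynomial translation into inclusions between sets
of stacks. The tree automaton for $\Pre(\cT_0)$ has polynomially many tree
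transitions, known in advance, and the whole tower of exponentials comes from
solving the inclusions. Our algorithm enumerates every profile, which is
convenient for the proof but wasteful in practice. An implementation should
generate profiles and states on demand.

\appendix

\section{The Lower Bound}\label{sec:lower}

The reduction below follows~\cite[Appendix D]{HP15}: forks simulate the choices
of the opponent in a game.

A position of an \emph{order-$n$ pushdown game} is a control state together with
an order-$n$ stack without annotations. Each control state belongs to Player~0
or Player~1, and some control states are targets. The top symbol of a stack is
its head, with the head $\eps_k$ read as a special symbol $\bot_k$. A rule
$(p,a,o,p')$ lets the owner of $p$ move from $(p,s)$ to $(p',o(s))$ if $s$ has
top symbol $a$ and $o(s)$ is defined. Here $o$ is $\push_k$ with $k\ge2$,
$\pop_k$, the identity, or the push of an ordinary letter onto the topmost
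order-$1$ stack. Player~0 wins a play if it visits a target, or if it reaches a
position of Player~1 with no move.

\begin{theorem}[{Cachat and Walukiewicz~\cite[Theorem 2]{CW07}, using
Engelfriet~\cite{E91}}]\label{thm:cw}
For each $n\ge1$, it is $n$-EXPTIME-hard to decide whether Player~0 wins a given
order-$n$ pushdown game from a given position.
\end{theorem}

\begin{proposition}[Lower Bound]\label{prop:lower}
For each $n\ge1$, deciding $t\in\Pre(\cT_0)$ for order-$n$ GASTRSs is
$n$-EXPTIME-hard. No algorithm computes a stack tree automaton for $\Pre(\cT_0)$
in $(n-1)$-EXPTIME.
\end{proposition}

\begin{proof}
Take a game and a position $(p_0,s_0)$. The top symbol determines whether an
operation is defined, so we delete the rules whose operation is undefined on
their symbol. Next we make each $\bot_k$ an explicit letter: at the bottom of
every order-$k$ stack, put $\bot_k$ wrapped in $k-1$ singleton stacks. The
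remaining rules commute with this encoding. We may therefore assume that every
reachable position has a top letter, and that every rule for its control state
and top letter is applicable.

The GASTRS $\cG$ has the control states of the game, a state $p_a$ for each game
state $p$ and letter $a$, and states $\rho$ and $\rho'$ for each game rule
$\rho=(p,a,o,p')$. The state $\rho$ carries out its move by
$\rho\xrightarrow{o}p'$. Here the identity is implemented by $\rew_{a\to a}$,
and the push of a letter $b$ by
$\rho\xrightarrow{\push_1^1}\rho'\xrightarrow{\rew_{a\to b}}p'$.

For each $p$ and $a$, let $\rho_1,\dots,\rho_m$ be the game rules that begin
with $p,a$. We add the rule $p\xrightarrow{\rew_{a\to a}}p_a$, together with
\begin{itemize}
\item the rules $p_a\xrightarrow{\rew_{a\to a}}\rho_i$ for all $i$, if $p$
belongs to Player~0;
\item the fork $p_a\xrightarrow{+}(\rho_1,\dots,\rho_m)$, if $p$ belongs to
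Player~1 and $m\ge1$.
\end{itemize}
Call a control state \emph{good} if it is a target, or if it is $p_a$ with $p$
belonging to Player~1 and $m=0$.

The automaton $\cT_0$ checks that all leaves are good. Besides the control
states, it has a state $q$ and a final state $q_f$. Its transitions are
$q\leftarrow_{i/m}(y,\top_n)$ and $q_f\leftarrow_{1/1}(y,\top_n)$, where $y$ is
good or is $q$, and $m$ is at most the number of game rules. The stack states
$\top_k$ accept all stacks of order $k$: they are final and have the transitions
$\top_k\xrightarrow{\top_{k-1}}\emptyset$ for $k\ge2$ and
$\top_1\xrightarrow{a,\,\emptyset}\emptyset$ for all $a$. Let
$t=\node{p_0,s_0}$, with every letter annotated by $\eps_1$. Annotations are
never read, and the construction takes polynomial time.

The game is finitely branching. So if Player~0 wins, then by K\"onig's lemma she
has a finite winning strategy tree. Simulating its moves takes $t$ to a tree
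with only good leaves.

Conversely, suppose that $\node{p,s}$ reaches such a tree, where $(p,s)$ is a
reachable position once annotations are erased. We show by induction on the
length of the run that Player~0 wins from it. This is clear if $p$ is a target
or if Player~1 is stuck. Otherwise the run must enter $p_a$ and then choose one
move, for Player~0, or fork into all moves, for Player~1. There are no joins,
and the states $\rho$ and $\rho'$ are not good. So each of these moves is
carried out, and the resulting leaf reaches a tree with only good leaves by a
shorter run. By induction each of these moves leads to a winning position, and
hence $(p,s)$ is winning.

Hardness now follows from Theorem~\ref{thm:cw}. Membership for stack tree
automata takes polynomial time. An $(n-1)$-EXPTIME construction of $\Pre(\cT_0)$
would therefore put an $n$-EXPTIME-hard problem in $(n-1)$-EXPTIME, contrary to
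the time hierarchy theorem.
\end{proof}

\end{document}
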